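\documentclass[journal,12pt,onecolumn,romanappendices]{IEEEtran}
\usepackage{cite,enumerate,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\DeclareMathOperator{\rk}{rk}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Price of Locality in Adaptive Recoding for Batched Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive recoding lets every relay of a batched network code allocate its transmissions so as to maximize the expected rank at the next node.
We determine how much such hop-by-hop decisions can lose against a centralized design.
The setting is a line network of arbitrary length with independent links, stationary packet loss, average resource constraints and no feedback, where batches of size $M$ are recoded by random linear combinations over a field of arbitrary size $q$.
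We show that the worst-case fraction of the optimal end-to-end expected rank achieved by adaptive recoding is exactly $1/M$.
We then give a scheme which varies the batch size at the source, uses only the same local statistics, and achieves a fraction at least $(1-1/q)/(1+\ln M)$.
This order is optimal: every scheme whose nodes do not know the downstream links achieves a fraction less than $16/\log_2 M$ on some line of finite-state hidden Markov links.
The same two bounds hold for serving all the destinations of a multicast tree at once, even by a centralized design.
When every link follows the Gilbert-Elliott model, a local scheme achieves an absolute constant fraction, although the constant we prove is very small.
\end{abstract}

\section{Introduction}

Random linear network coding achieves the capacity of a large class of lossy packet networks \cite{ho,lun}, but mixing a whole file at every relay is expensive.
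\emph{Batched network coding} \cite{chou,bats,book} restricts the mixing to small groups of packets.
An outer code generates \emph{batches} of $M$ packets, and the relays \emph{recode} each batch separately.
A good outer code attains nearly the expected rank of a batch at the destination \cite{bats}, so the relays should aim to make this end-to-end expected rank large.

The main decision of a relay is the \emph{recoding number}, i.e., how many packets to send for a batch.
In \emph{adaptive recoding} \cite{tang,bar,xu}, this number depends on the rank of the batch and is chosen to maximize the expected rank at the next node under an average resource constraint.
Yin \emph{et al.} \cite{uni} unified the existing formulations.
They proved that the one-hop problem is concave for every stationary loss pattern and every field size, and they solved it by a greedy algorithm.

The one-hop objective is a substitute for the end-to-end one.
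The closest earlier work on whole paths is as follows.
\begin{itemize}
\item Tang \emph{et al.} \cite{tang} reported that hop-by-hop optimization performs close to optimally under independent loss.
\item The scaling of the achievable rate with the number of hops was studied in \cite{niesen,scal}, for codes which use the same number of transmissions for every batch.
\item The concluding remarks of \cite{uni} leave open the relation between the distributed and the centralized models, and suggest stochastic dominance as a way to approach it.
They also ask about non-concave expected rank functions, and about outer codes which need each batch to reach a given rank.
\end{itemize}
We know of no earlier bound on the loss of any hop-by-hop scheme that holds for all stationary loss patterns.

In this paper, we determine this loss in the model of \cite{uni}: a line of independent stationary links without feedback, with random linear recoding over any field.
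Call a scheme \emph{local} if no node uses information about the links beyond its own outgoing link.
We prove that the largest fraction of the centralized optimum which a local scheme can guarantee is $\Theta(1/\log M)$, with constants independent of the field size and with no restriction on the number of hops.
Adaptive recoding guarantees exactly $1/M$.
The reason for its failure is that, on a link with long outages, the cost of getting a batch through hardly depends on its rank.
A few full batches are then worth much more than many thin batches of the same total rank, and the one-hop objective does not see the difference.

The scheme which attains the optimal order reserves a share of the resource proportional to $1/r$ for the batches of rank $r$, and uses it to maximize the probability that they lose no rank.
Its analysis rests on a dominance relation: $M$ scalar recursions, computed hop by hop, bound the rank distribution of every centralized scheme.
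This relation needs neither stationarity nor concavity.
It also shows that a local scheme is exactly optimal when only full-rank batches are useful.
The matching converse uses links with many time scales.
We show that two-state links cannot replace them, as a local scheme achieves a constant fraction on all lines of Gilbert-Elliott links.

Some ingredients are borrowed.
The identity in Lemma~\ref{lem:eig} is the known diagonalization of the rank transition matrix \cite{book,scal}.
Spreading a resource over scales is the classify-and-select idea of online algorithms \cite{awerbuch,lipton}, and averaging over a family of inputs is Yao's principle \cite{yao}.
Variable batch sizes were studied in \cite{zhou}.

Section~\ref{sec:model} gives the model and states the results.
Section~\ref{sec:dom} proves the dominance relation, and Section~\ref{sec:limit} proves the converse.
Sections~\ref{sec:ar} and \ref{sec:ge} treat adaptive recoding and Gilbert-Elliott links respectively, and Section~\ref{sec:end} concludes.

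\section{Recoding along a Line} \label{sec:model}

\subsection{Batched Network Coding}

A line network has nodes $0,1,\ldots,L$, and link $\ell$ leads from node $\ell-1$ to node $\ell$.
A link is described by a \emph{resource} $c_\ell>0$, which is the number of packets it may carry per unit time, and by the law of a \emph{loss pattern} $Z_1,Z_2,\ldots$.
Here $Z_t=1$ if the $t$-th packet sent for a batch is received, and $Z_t=0$ otherwise.
We write $S_t=Z_1+\cdots+Z_t$.

A link is \emph{stationary} if its loss pattern is.
It is \emph{finite-state} if the pattern is a function of a stationary, irreducible and aperiodic finite Markov chain.
It is a \emph{Gilbert-Elliott (GE) link} \cite{gilbert,elliott} if the packets are received independently given a stationary irreducible two-state Markov chain, with a probability that depends on the current state.
Independent loss is a special case of the GE model.

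Let $\mathbf{R}_{r,s}$ be a uniformly random $r\times s$ matrix over $\mathbb{F}_q$.
For $k\ge1$, put
\[
\zeta_k^m=\Pr(\rk\mathbf{R}_{k,m}=k)=\prod_{i=0}^{k-1}(1-q^{i-m}).
\]
This number is non-decreasing in $m$, equals $0$ for $m<k$, and exceeds $1/4$ for $m\ge k$.
We allow $q=\infty$, which means that $\rk\mathbf{R}_{r,s}=\min\{r,s\}$, that $\zeta_k^m=1$ for $m\ge k$, and that $1/q=0$.
The \emph{expected rank function} of a link is
\[
E_r(t)=\E[\rk\mathbf{R}_{r,S_t}].
\]
For a stationary link, it is non-decreasing and concave in $t$ \cite[Thm.~1]{uni}.

\subsection{Centralized and Local Schemes}

The source offers $\nu$ batches per unit time, each of rank $M$.
We follow one generic batch and denote its rank at node $\ell$ by $R_\ell$, so that $R_0=M$.
The \emph{rate} of an event is $\nu$ times its probability.

\begin{definition}[Scheme]
In a \emph{scheme}, node $\ell-1$ keeps $K_\ell\le R_{\ell-1}$ dimensions of the batch and sends $T_\ell$ uniformly random linear combinations of them.
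The choice of $(K_\ell,T_\ell)$ may be random, and may depend on the history of the batch and on the description of the whole network.
The loss pattern and the coding coefficients of link $\ell$ are independent of this choice and of the history.
Thus, given $K_\ell=r$ and $T_\ell=t$, the rank $R_\ell$ is distributed as $\rk\mathbf{R}_{r,S_t}$.
We require $\nu\E[T_\ell]\le c_\ell$ for all $\ell$.
The \emph{throughput} is $\nu\E[R_L]$, and $\OPT$ is its supremum over all schemes.
\end{definition}

\begin{definition}[Local Rule]
A \emph{local rule} assigns a scheme to every network, subject to the following condition.
If two networks have the same $M,q,\nu,L$ and the same first $\ell$ links, then $(K_i,T_i,R_i)_{i\le\ell}$ has the same law in both.
\end{definition}

A local rule may therefore use all upstream information, as well as the number of hops.
The schemes we propose use much less, namely the input rank distribution $(h_0,\ldots,h_M)$ of a node and the description of its outgoing link.

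In \emph{adaptive recoding}, no dimension is discarded.
Node $\ell-1$ sends $t$ packets for a batch of rank $r$ with probability $\alpha_{t|r}$, where these distributions are an optimal solution of
\begin{equation} \tag{P} \label{eq:P}
\max\ \sum_r h_r\sum_t\alpha_{t|r}E_r(t)\quad\text{s.t.}\quad\sum_r h_r\sum_t t\,\alpha_{t|r}\le c_\ell/\nu .
\end{equation}
For a stationary link, \eqref{eq:P} has an optimal solution which uses the whole resource and in which each $\alpha_{\cdot|r}$ is supported on at most two consecutive integers \cite[Thm.~4]{uni}.
Unless stated otherwise, we allow any optimal solution.

\subsection{Rank-Preserving Recoding}

A batch of rank $k$ for which $t$ packets are sent keeps its rank with probability
\[
G_k(t)=\E[\zeta_k^{S_t}].
\]
This function is in general not concave.
For real $x\ge0$, let $\hat G_k(x)$ be the maximum of $\E[G_k(T)]$ over random non-negative integers $T$ with $\E[T]\le x$.
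As $G_k$ is bounded and non-decreasing, $\hat G_k$ is its least concave majorant, and the maximum is attained by a distribution with at most two atoms.
Define
\[
\Phi_k(n,c)=n\,\hat G_k(c/n),\qquad \Phi_k(0,c)=0 .
\]
Since $\hat G_k$ is concave and non-decreasing with $\hat G_k(0)=0$, the function $\Phi_k$ is non-decreasing in both arguments.
Also, $\Phi_k(wn,wc)=w\Phi_k(n,c)$ for $w\ge0$.
We write $\Phi_{k,\ell}$ for the function of link $\ell$.

\begin{definition}[Rank-Preserving Recoding]
Let $(w_1,\ldots,w_M)$ be a probability vector.
The source reduces each batch to rank $k$ with probability $w_k$.
After that, node $\ell-1$ draws the recoding number of a batch of rank $r\ge1$ from a distribution attaining
\[
\hat G_r\big(w_rc_\ell/(\nu h_r)\big),
\]
where $h_r$ is the probability that the batch has rank $r$ at this node.
We speak of \emph{full-rank recoding} if $w_M=1$, and of \emph{harmonic recoding} if $w_k=1/(kH_M)$, where $H_M=\sum_{k=1}^M1/k\le1+\ln M$.
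\end{definition}

This is a local rule.
The recoding number of a batch depends only on its current rank, so no extra header is needed.
When the resource is scarce, one of the two atoms is $0$: the node drops some batches in order to protect the others.

\subsection{Main Results}

All the statements hold for every field size, including $q=\infty$.

\begin{theorem} \label{thm:harm}
On every line network, whether its links are stationary or not, harmonic recoding has throughput at least $\dfrac{1-1/q}{H_M}\,\OPT$.
\end{theorem}

\begin{theorem} \label{thm:limit}
Let $M\ge2$.
For every local rule, there is a line network with $\nu=1$ and at most $2+\log_2\log_2M$ finite-state links on which its throughput is less than $\dfrac{16}{\log_2M}\,\OPT$.
\end{theorem}

\begin{theorem} \label{thm:ar}
On every line of stationary links, adaptive recoding has throughput at least $\OPT/M$.
Conversely, let $M\ge2$ and $\eta>0$.
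There is a line of three finite-state links on which adaptive recoding, at every batch rate $\nu$ and with any optimal solutions of \eqref{eq:P}, has throughput at most $1/M+\eta$ times the value of $\OPT$ at $\nu=1$.
\end{theorem}

Hence the worst case of adaptive recoding is not removed by rate control at the source or by breaking ties differently.

\begin{theorem} \label{thm:ge}
On every line of GE links, full-rank recoding has throughput at least $2^{-18}\,\OPT$.
\end{theorem}

The obstacle in Theorem~\ref{thm:limit} also appears when the whole network is known.
Consider a tree directed away from the source, in which every link has its own resource and a node recodes separately for each outgoing link.
For a destination $v$, let $\OPT_v$ be the optimum of the line leading to $v$.

\begin{corollary} \label{cor:tree}
On every tree, harmonic recoding gives each destination $v$ a throughput of at least $(1-1/q)\OPT_v/H_M$.
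For $M\ge2$, there is a tree of finite-state links on which every scheme, even a centralized one, gives some destination $v$ less than $16\,\OPT_v/\log_2M$.
\end{corollary}

\section{A Dominance Relation} \label{sec:dom}

Adaptive recoding does not preserve the usual stochastic order of rank distributions.
Take $M=2$, $q=\infty$ and a lossless link with $c_\ell=\nu$.
The input $(0,0,1)$ dominates $(\frac12,0,\frac12)$.
With one packet per batch for the former and two packets per batch of rank $2$ for the latter, which solve \eqref{eq:P}, the outputs are $(0,1,0)$ and $(\frac12,0,\frac12)$.
These are incomparable.

We obtain a useful relation by treating each rank separately.
For $1\le k\le M$, define
\begin{equation} \label{eq:u}
u_{k,0}=\nu,\qquad u_{k,\ell}=\Phi_{k,\ell}(u_{k,\ell-1},c_\ell).
\end{equation}

\begin{lemma} \label{lem:eig}
If $R=\rk\mathbf{R}_{r,s}$, then $\E[\zeta_k^R]=\zeta_k^r\zeta_k^s$.
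\end{lemma}

\begin{IEEEproof}
The case $q=\infty$ is immediate.
Otherwise, let $\mathbf{B}$ be an independent uniformly random $k\times r$ matrix, and consider the event that $\mathbf{B}\mathbf{R}_{r,s}$ has rank $k$.
Given $\mathbf{R}_{r,s}$, its probability is $\zeta_k^R$.
On the other hand, the event requires $\rk\mathbf{B}=k$, which has probability $\zeta_k^r$.
Given such a $\mathbf{B}$, the product is a uniformly random $k\times s$ matrix.
\end{IEEEproof}

\begin{theorem} \label{thm:dom}
For arbitrary loss patterns, every scheme satisfies
\[
\nu\,\E\big[\zeta_k^{R_\ell}/\zeta_k^M\big]\le u_{k,\ell}\qquad(1\le k\le M,\ 0\le\ell\le L).
\]
Rank-preserving recoding with weights $w$ satisfies $\nu\Pr(R_\ell=k)\ge w_ku_{k,\ell}$ for $\ell\ge1$.
\end{theorem}

\begin{IEEEproof}
Let $W_\ell=\zeta_k^{R_\ell}/\zeta_k^M\in[0,1]$ and $\xi_\ell=\nu\E[W_\ell]$, so that $\xi_0=\nu$.
By Lemma~\ref{lem:eig} and $K_\ell\le R_{\ell-1}$,
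\[
\xi_\ell=\nu\E\big[\zeta_k^{K_\ell}G_k(T_\ell)/\zeta_k^M\big]\le\nu\E[W_{\ell-1}G_k(T_\ell)].
\]
Suppose $\xi_{\ell-1}>0$, as otherwise $\xi_\ell=0$.
Under the probability measure with density proportional to $W_{\ell-1}$, the mean of $T_\ell$ is $\nu\E[W_{\ell-1}T_\ell]/\xi_{\ell-1}\le c_\ell/\xi_{\ell-1}$.
Hence $\xi_\ell\le\Phi_{k,\ell}(\xi_{\ell-1},c_\ell)$, and the first claim follows by induction.

For the second claim, let $n_\ell$ be the rate of batches of rank $k$ at node $\ell$, where $n_0=w_k\nu$ is counted after the reduction at the source.
Counting only the batches which keep their rank gives $n_\ell\ge\Phi_{k,\ell}(n_{\ell-1},w_kc_\ell)$.
By monotonicity and homogeneity, $n_\ell\ge w_ku_{k,\ell}$.
\end{IEEEproof}

For $q=\infty$, the theorem says that $(u_{k,\ell}/\nu)_k$ is the upper envelope of the tails $\Pr(R_\ell\ge k)$ of all schemes.
For any $q$, the ratio $\zeta_M^r/\zeta_M^M$ is the indicator of $r=M$ when $r\le M$.
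We thus have an exact solution for outer codes which need a prescribed rank.

\begin{corollary}
Full-rank recoding maximizes $\Pr(R_L=M)$ among all schemes.
If $q=\infty$, rank-preserving recoding with $w_k=1$ maximizes $\Pr(R_L\ge k)$.
\end{corollary}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:harm}]
For $k\le r$, we have $\zeta_k^r\ge1-\sum_{i<k}q^{i-r}$.
Since $jq^{-j}\le1/q$ for $j\ge1$,
\[
\sum_{k=1}^r\zeta_k^r\ge r-\sum_{j=1}^rjq^{-j}\ge(1-1/q)\,r .
\]
As $\zeta_k^M\le1$, summing the first claim of Theorem~\ref{thm:dom} over $k$ gives
\[
(1-1/q)\,\OPT\le\sum_{k=1}^Mu_{k,L}.
\]
By the second claim, harmonic recoding has throughput at least $\sum_kkw_ku_{k,L}=\sum_ku_{k,L}/H_M$.
\end{IEEEproof}

\section{Limits of Local Rules} \label{sec:limit}

\subsection{Two Kinds of Links}

On the first kind of link, the chance that a batch survives essentially does not depend on its rank.

\begin{lemma}[Burst Link] \label{lem:burst}
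Let $(p_j,N_j)$ be finitely many pairs of positive numbers with $\sum_jp_j\le1$, and let $0<\epsilon<1$.
There is a finite-state link, with some resource $c$, which has the following properties when it is used as link $\ell$.
\begin{enumerate}[a)]
\item In any scheme, let $A$ be an event determined before the link is used.
Put $n=\nu\Pr(A)$ and $\beta=\nu\E[T_\ell\mathbf{1}_A]/c$.
Then
\[
\nu\Pr(A,\,R_\ell>0)\le\sum_jp_j\min\{n,\beta N_j\}+\epsilon(1+n).
\]
\item For every $j$, there is an integer $\tau_j\le c/N_j$ such that a batch for which $\tau_j$ packets are sent keeps its rank with probability at least $(1-\epsilon)p_j$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:links}.
\end{IEEEproof}

The second kind of link imposes a prescribed supply of ranks, up to factors depending only on $M$.

\begin{lemma}[Splitting Link] \label{lem:split}
Let $0=k_{-1}<k_0<\cdots<k_{J-1}\le M$ be integers, and let $1=a_0\ge a_1\ge\cdots\ge a_J>0$.
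There are $\omega\in(0,1]$ and a finite-state link with resource $5M$ which has the following properties when it is used as link $1$.
\begin{enumerate}[a)]
\item For every $\nu$ and every scheme, there is $x\in[0,5M]$ such that
\begin{align*}
\nu\Pr(R_1>k_{j-1})&\le\omega(M^2a_jx+a_J)\qquad(0\le j\le J),\\
\nu\Pr(R_1>0)&\ge\omega(x/2-a_J).
\end{align*}
\item If $K_1=M$ and $T_1=5M$, then $\Pr(R_1\ge k_j)\ge\omega a_j$ for $0\le j<J$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:links}.
\end{IEEEproof}

\subsection{A Family of Networks}

The idea is as follows.
The first link produces $J$ ranks, the higher ones being far rarer.
The second link lets any one of them use up its whole resource.
The remaining links single out one rank $k_z$, to which a local rule has given a share of only $1/J$ on average.
A node which learns $z$ can compensate by forwarding the plentiful batches of the next lower rank.
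To prevent this, we reveal the binary digits of $z$ one per link, starting from the least significant, and we space the ranks as in a Cantor set.
A substitute which becomes available when the affordable share is $2^i/J$ then has a rank smaller by a factor of at least $4^i$.

Let $J=2^d$, and let $\upsilon(j)$ be the exponent of $2$ in $j$.
Define
\[
k_0=1,\qquad k_j=4^{1+\upsilon(j)}k_{j-1}\quad(1\le j<J).
\]
Since $\sum_{i=1}^j\upsilon(i)\le j$, we have $k_j\le16^j$.
Assume that $k_{J-1}\le M$.

Let $\langle j\rangle$ be the number obtained by reading the binary digits of $j$ in base $D=d+3$.
It is strictly increasing in $j$.
For $0<\delta\le1/2$ and $0\le j\le J$, put
\[
a_j=\delta^{(d+2)\langle j\rangle},\qquad p_j=\delta^{\langle J\rangle-\langle j\rangle}.
\]
Note that $\sum_{j<J}p_j\le1$.
Let $\omega$ be given by Lemma~\ref{lem:split} for these $k_j$ and $a_j$.
For $0\le i\le d+1$, put
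\[
N_i(j)=\omega a_jp_j^i=\omega\,\delta^{i\langle J\rangle+(d+2-i)\langle j\rangle},
\]
and let $\epsilon=\delta N_{d+1}(J)$.
Then $\epsilon\le\delta N_i(j)\le\delta$ for all $i$ and $j$, and
\begin{equation} \label{eq:sep}
p_j\le\delta p_{j'},\qquad N_i(j')\le\delta N_i(j)\qquad\text{whenever }j<j'.
\end{equation}

For $0\le z<J$ and $0\le i\le d$, define two subsets of $\{0,\ldots,J-1\}$:
\[
\mathcal{C}_i(z)=\{j: j\equiv z\bmod2^i\},\qquad\mathcal{B}_i(z)=\{j:\lfloor j/2^i\rfloor=\lfloor z/2^i\rfloor\}.
\]
The network $\mathcal{N}_z$ has $\nu=1$ and $L=d+2$.
Its first link is the splitting link.
For $0\le i\le d$, its link $i+2$ is the burst link with error $\epsilon$ and pairs $(p_j,N_i(j))$, $j\in\mathcal{C}_i(z)$.
In particular, the first $i+2$ links of $\mathcal{N}_z$ depend only on $z\bmod2^i$.

We say that a batch has \emph{label} $j<J$ if $k_{j-1}<R_1\le k_j$, and label $J$ if $R_1>k_{J-1}$.
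For a scheme and a set $\mathcal{X}$ of labels, let $\beta_i(\mathcal{X})$ be the fraction of the resource of link $i+2$ which is spent on batches with labels in $\mathcal{X}$.
In the rest of this section, the constants in $O(\cdot)$ depend only on $M$.

\begin{lemma} \label{lem:key}
Every scheme on $\mathcal{N}_z$ satisfies
\[
\frac{\E[R_L]}{\OPT}\le\sum_{i=0}^d4^{-i}\beta_i(\mathcal{B}_i(z))+O(\delta).
\]
\end{lemma}

\begin{IEEEproof}
We first bound $\OPT$.
By Lemma~\ref{lem:split}(b), node $1$ can be supplied with batches of rank at least $k_z$ at rate $N_0(z)$.
Suppose node $i+1$ selects such batches at rate $(1-\epsilon)^iN_i(z)$ and sends $\tau_z$ packets for each of them.
Since $z\in\mathcal{C}_i(z)$, Lemma~\ref{lem:burst}(b) shows that this is feasible, and that the next node can do the same.
Hence
\begin{equation} \label{eq:opt}
\OPT\ge(1-\epsilon)^{d+1}k_zN_{d+1}(z).
\end{equation}

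Now take any scheme.
Let $n_i(\mathcal{X})$ be the probability that the label is in $\mathcal{X}$ and $R_{i+1}>0$.
By Lemma~\ref{lem:burst}(a),
\begin{equation} \label{eq:rec}
n_{i+1}(\mathcal{X})\le\sum_{j\in\mathcal{C}_i(z)}p_j\min\{n_i(\mathcal{X}),\beta_i(\mathcal{X})N_i(j)\}+2\epsilon .
\end{equation}
The term with index $j$ is at most $p_jn_i(\mathcal{X})$, and it is also at most $N_{i+1}(j)$.
We draw three conclusions.

\emph{Step 1: $n_i(\{y\})=O(N_i(y))$ for every label $y$ and $0\le i\le d+1$.}
For $i=0$, this is Lemma~\ref{lem:split}(a).
In \eqref{eq:rec}, the terms with $j\le y$ are at most $p_yn_i(\{y\})$, and the terms with $j>y$ are at most $N_{i+1}(y)$.
The claim follows by induction.

\emph{Step 2: $n_{i+1}(\mathcal{B}_i(z))\le\big(\beta_i(\mathcal{B}_i(z))+O(\delta)\big)N_{i+1}(z)$.}
In \eqref{eq:rec}, the term with $j=z$ is at most $\beta_i(\mathcal{B}_i(z))N_{i+1}(z)$.
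The terms with $j>z$ are at most $\delta N_{i+1}(z)$ by \eqref{eq:sep}.
It remains to consider $j<z$.
Such a $j\in\mathcal{C}_i(z)$ shares its last $i$ digits with $z$, so $\langle z\rangle-\langle j\rangle\ge D^i$ and $p_j\le\delta^{D^i}p_z$.
On the other hand, every $y\in\mathcal{B}_i(z)$ satisfies
\[
|\langle y\rangle-\langle z\rangle|\le\frac{D^i-1}{D-1}=\frac{D^i-1}{d+2},
\]
so $N_i(y)\le\delta^{1-D^i}N_i(z)$.
By Step 1, $p_jn_i(\mathcal{B}_i(z))=O(\delta)N_{i+1}(z)$.

\emph{Step 3: if $n_i(\mathcal{X})\le(\beta+O(\delta))N_i(z)$ with $\beta\le1$, then $n_{i+1}(\mathcal{X})\le(\beta+O(\delta))N_{i+1}(z)$.}
By \eqref{eq:sep}, the terms of \eqref{eq:rec} with $j\le z$ sum to at most $(1+2\delta)p_zn_i(\mathcal{X})$, and the other terms sum to $O(\delta)N_{i+1}(z)$.

Steps 2 and 3 give
\begin{equation} \label{eq:block}
n_{d+1}(\mathcal{B}_i(z))\le\big(\beta_i(\mathcal{B}_i(z))+O(\delta)\big)N_{d+1}(z)\qquad(0\le i\le d).
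\end{equation}
By Step 1 and \eqref{eq:sep}, the labels $y>z$ contribute $O(\delta)N_{d+1}(z)$ to $\E[R_L]$.
For a label $y\le z$, let $i$ be the least index with $y\in\mathcal{B}_i(z)$.
We claim that $k_y\le4^{-i}k_z$.
If $i=0$, then $y=z$.
Otherwise, the least element $j$ of $\mathcal{B}_{i-1}(z)$ satisfies $y<j\le z$ and $\upsilon(j)=i-1$, so $k_z/k_y\ge k_j/k_{j-1}=4^i$.
As a batch with label $y$ has $R_L\le k_y$, we obtain
\[
\E[R_L]\le\sum_{i=0}^d4^{-i}k_z\,n_{d+1}(\mathcal{B}_i(z))+O(\delta)N_{d+1}(z).
\]
The lemma follows from \eqref{eq:opt} and \eqref{eq:block}.
\end{IEEEproof}

\subsection{Averaging over the Family}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:limit}]
Under a local rule, the set function $\beta_i$ depends only on $z\bmod2^i$.
For a fixed residue, the $J/2^i$ possible sets $\mathcal{B}_i(z)$ are disjoint, so their shares sum to at most $1$.
Thus the average of $\beta_i(\mathcal{B}_i(z))$ over $0\le z<J$ is at most $2^i/J$.
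By Lemma~\ref{lem:key}, some $z$ satisfies
\begin{equation} \label{eq:final}
\frac{\E[R_L]}{\OPT}\le\frac{2-2^{-d}}{J}+O(\delta).
\end{equation}
We fix $\delta$, depending only on $M$, so that the right side is less than $2/J$.
Take $J$ to be the largest power of two with $16^{J-1}\le M$.
Then $J\le\log_2M<8J$, which gives both the number of links and the ratio.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:tree}]
For the first statement, apply Theorem~\ref{thm:harm} to each path.
For the second, merge the networks $\mathcal{N}_z$ into a tree, letting two paths share their first $i+2$ links when their indices agree modulo $2^i$.
In any scheme on this tree, $\beta_i$ depends only on $z\bmod2^i$.
The preceding proof applies unchanged.
\end{IEEEproof}

\section{The Worst Case of Adaptive Recoding} \label{sec:ar}

\subsection{A Guarantee of $1/M$}

On a stationary link, one large batch can imitate several small ones.

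\begin{lemma} \label{lem:scale}
For a stationary link and integers $1\le r\le r'$ and $t\ge0$,
\[
E_{r'}(\lceil r'/r\rceil t)/r'\ge E_r(t)/r .
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:scale}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ar}]
The function $r\mapsto\zeta_1^r$ is concave and vanishes at $0$, so $r\le M\zeta_1^r/\zeta_1^M$ for $r\le M$.
Theorem~\ref{thm:dom} then gives $\OPT\le Mu_{1,L}$.

Let $x_\ell=\nu\E[R_\ell]$ under adaptive recoding, and suppose $x_{\ell-1}>0$.
Let $T$ attain $\hat G_1(c_\ell/x_{\ell-1})$.
Sending $rT$ packets for a batch of rank $r$ is feasible in \eqref{eq:P}.
By Lemma~\ref{lem:scale}, $E_r(rt)\ge rE_1(t)=rG_1(t)$.
Hence $x_\ell\ge\Phi_{1,\ell}(x_{\ell-1},c_\ell)$, which also holds when $x_{\ell-1}=0$.
Since $x_0\ge\nu$, we conclude that $x_L\ge u_{1,L}\ge\OPT/M$.

The three-link network is constructed in Appendix~\ref{app:ar}.
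\end{IEEEproof}

\subsection{An Example with Two Gilbert-Elliott Links} \label{sec:eg}

At a fixed batch rate, the factor $M$ already appears on simple links.
Let $\nu=1$, and let link $1$ be lossless with $c_1=1$.
The solution of \eqref{eq:P} given in \cite{uni} sends one packet per batch, so $R_1\le1$.
Let link $2$ deliver every packet in its good state and none in its bad state.
It leaves the good state with probability $a$ and the bad state with probability $a'$, and its resource is $c_2=\theta/a'$.
As $\Pr(S_t\ge1)\le a'/a+a't$, the throughput is at most $a'/a+\theta$.

Instead, select a fraction $1/b$ of the batches.
For each of them, send $b$ packets on link $1$ and $\lfloor bc_2\rfloor$ packets on link $2$.
As $a'\to0$, the throughput is at least
\[
M(\zeta_M^b)^2(1-a)^b(1-e^{-b\theta})/b-o(1).
\]
Let $a'\to0$, then $a,\theta\to0$, and finally $b\to\infty$.
The ratio of the two bounds tends to $1/M$.

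\section{Gilbert-Elliott Links} \label{sec:ge}

Our first step is a condition which can be checked on each link separately.
It says that, with $A$ times the resource, the probability of delivering a whole batch can match the expected delivered fraction.
The resulting loss does not accumulate along the line.

\begin{lemma} \label{lem:cert}
Let $A\ge1$, and suppose that every link is stationary and satisfies
\begin{equation} \label{eq:cert}
E_M(t)/M\le\hat G_M(At)\qquad\text{for all integers }t\ge0 .
\end{equation}
Then full-rank recoding has throughput at least $\OPT/(2A)$.
\end{lemma}

\begin{IEEEproof}
Let $x_\ell=\nu\E[R_\ell]$ in any scheme.
We apply Lemma~\ref{lem:scale} and \eqref{eq:cert}, and then Jensen's inequality with weights $K_\ell$.
As $r\lceil M/r\rceil\le2M$ for $1\le r\le M$,
\[
x_\ell\le\nu\E\big[K_\ell\,\hat G_M(A\lceil M/K_\ell\rceil T_\ell)\big]\le\Phi_{M,\ell}(x_{\ell-1},2AMc_\ell),
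\]
where the batches with $K_\ell=0$ contribute nothing.
By induction, $x_\ell\le2AMu_{M,\ell}$.
Full-rank recoding has throughput at least $Mu_{M,L}$ by Theorem~\ref{thm:dom}.
\end{IEEEproof}

Extend the pattern of a stationary link to slot $0$.
Let $X$ be the first time $t$ at which the packets received in slots $1,\ldots,t$, for a batch of rank $M$, have rank $M$.
Define
\[
F(t)=\Pr(Z_0=1,\ X>t).
\]
For integers $C,N\ge1$, we call the link \emph{$(C,N)$-regular} if for every integer $t\ge1$, there is an integer $s\ge t$ with
\begin{equation} \label{eq:reg}
F(s)\ge F(t)/N\qquad\text{and}\qquad F(Cs)\le F(s)/4 .
\end{equation}
This condition excludes a slow decay of $F$ over many time scales.

\begin{lemma} \label{lem:reg}
A $(C,N)$-regular stationary link satisfies \eqref{eq:cert} with $A=8N(C+1)$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:reg}.
\end{IEEEproof}

\begin{lemma} \label{lem:gereg}
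For $M\ge2$, every GE link is $(81,100)$-regular.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:ge}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ge}]
For $M=1$, full-rank recoding is optimal by Theorem~\ref{thm:dom}.
For $M\ge2$, the three lemmas apply with $2A=131200<2^{18}$.
\end{IEEEproof}

\section{Concluding Remarks} \label{sec:end}

On lines of independent stationary links without feedback, the best guarantee of a local rule is $\Theta(1/\log M)$, whereas maximizing the expected rank at the next node guarantees exactly $1/M$.
On GE links, the best guarantee is a constant, but the solution of \cite{uni} at a fixed batch rate can still lose a factor arbitrarily close to $M$.

These are worst-case statements, and they do not contradict the good performance reported for adaptive recoding under independent loss.
The links in Section~\ref{sec:limit} have very many states and very small delivery probabilities.
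The bound $16/\log_2M$ is informative only for large $M$, although \eqref{eq:final} limits the guarantee to $3/4$ for $M\ge4$ and to $7/16$ for $M\ge256$.
Similarly, the constant in Theorem~\ref{thm:ge} shows only that the loss is bounded.
For practical batch sizes, one should use Theorem~\ref{thm:harm} or evaluate \eqref{eq:cert} for the links at hand.

We have not determined the leading constant of the logarithm or the best constant for GE links.
Networks with feedback, and networks in which a batch travels along several paths to the same destination, also remain open.

\appendices

\section{Proofs of Lemmas~\ref{lem:burst} and \ref{lem:split}} \label{app:links}

Let $\Pi(b,\tau)$ be the periodic pattern with $b\ge1$ receptions followed by $\tau-b$ losses, started at a uniformly random phase.
By counting phases,
\begin{gather}
\min\{1,t/\tau\}\le\Pr(S_t\ge1)\le b\min\{1,t/\tau\},\label{eq:p1}\\
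\Pr(S_t\ge1)\le\min\{1,t/\tau\}+b/\tau,\label{eq:p2}\\
\Pr(S_t\ge b)\ge(t-b+1)/\tau\qquad(b\le t\le\tau).\label{eq:p3}
\end{gather}
Moreover, $S_t\le b$ for $t\le\tau$, and $S_\tau=b$.

Both links are built from a finite mixture of such patterns, where any unused weight goes to the pattern which loses all packets.
Regard the component and the phase as a state.
In each slot, with probability $\epsilon'>0$, replace the state by a fresh sample from its stationary distribution.
The result is a finite-state link whose first $t$ slots agree with the mixture except with probability at most $\epsilon't$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:burst}]
Choose $b$ with $\zeta_M^b\ge1-\epsilon/2$.
Choose $c$ so large that the integers $\tau_j=\lfloor c/N_j\rfloor$ satisfy $b/\tau_j\le\epsilon$ and $c/\tau_j\le N_j+\epsilon/2$.
Give $\Pi(b,\tau_j)$ the weight $p_j$, and choose $\epsilon'$ so that $\epsilon'c$ and all $\epsilon'\tau_j$ are at most $\epsilon/2$.
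By \eqref{eq:p2},
\[
\Pr(S_t\ge1)\le\sum_jp_j\min\{1,t/\tau_j\}+\epsilon+\epsilon't .
\]
Put $t=T_\ell$, integrate over $A$ and multiply by $\nu$.
The result is at most $\sum_jp_j\min\{n,\beta c/\tau_j\}+\epsilon n+\epsilon/2$, which proves (a).

With probability at least $(1-\epsilon/2)p_j$, the first $\tau_j$ slots follow $\Pi(b,\tau_j)$ and deliver $b$ packets.
The batch then keeps its rank with probability at least $\zeta_M^b$, which proves (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:split}]
Take an integer $Q\ge20M^2/a_J$, and let $\tau_m=5M\cdot2^m$ for $1\le m\le Q$.
For $0\le j<J$, give $\Pi(k_j,\tau_m)$ the weight $\omega a_j\tau_m/Q$, where $\omega\le1$ is so small that the weights sum to at most $1$.
Let $\epsilon'=\omega a_J/(10M)$, and define
\[
f(t)=\frac1Q\sum_{m=1}^Q\min\{t,\tau_m\}\le t .
\]

Fix $0\le j\le J$, and note that $J\le M$.
By \eqref{eq:p1}, the components with burst length greater than $k_{j-1}$ contribute at most $\omega M^2a_jf(t)$ to $\Pr(S_t>k_{j-1})$.
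Any other component contributes only if $\tau_m<t$.
As the periods grow geometrically, these components have total weight at most $2M\omega t/Q$.
Adding $\epsilon't$, we get
\[
\Pr(S_t>k_{j-1})\le\omega M^2a_jf(t)+\frac{\omega a_J}{5M}\,t .
\]
The components with burst length $k_0$ give $\Pr(S_t\ge1)\ge\omega f(t)-\epsilon't$.
A batch of positive rank of which some packet is received has positive rank at the next node with probability at least $1/2$.
Since $\nu\E[T_1]\le5M$, part (a) follows with $x=\nu\E[f(T_1)\mathbf{1}_{K_1>0}]$.

By \eqref{eq:p3}, $\Pr(S_{5M}\ge k_j)\ge(4M+1)\omega a_j-5M\epsilon'\ge4\omega a_j$.
The first $k_j$ received packets are linearly independent with probability $\zeta_{k_j}^M>1/4$, which proves (b).
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:scale}} \label{app:scale}

Let $\phi(r,s)=\E[\rk\mathbf{R}_{r,s}]$.
We first show that
\begin{equation} \label{eq:super}
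\phi(r_1+r_2,s_1+s_2)\ge\phi(r_1,s_1)+\phi(r_2,s_2).
\end{equation}
This is clear for $q=\infty$.
For finite $q$, select from the first $s_1$ columns a maximal set whose projections onto the first $r_1$ coordinates are independent.
These columns span a space $V$ with $\dim V\le r_1$ and $\E[\dim V]=\phi(r_1,s_1)$.
The last $s_2$ columns are uniform in the quotient by $V$, which has dimension at least $r_2$.
They add at least $\phi(r_2,s_2)$ to the expected rank, and \eqref{eq:super} follows.

Let $m=\lceil r'/r\rceil$, and split $mt$ slots into $m$ blocks of $t$ slots.
By \eqref{eq:super} and stationarity, $E_{mr}(mt)\ge mE_r(t)$.
The function $\phi$ is symmetric and is concave in its second argument \cite[Lemma~2]{uni}.
As $\phi(0,s)=0$, the ratio $\phi(r,s)/r$ is non-increasing in $r$.
Since $r'\le mr$, we obtain $E_{r'}(mt)/r'\ge E_{mr}(mt)/(mr)\ge E_r(t)/r$.

\section{Proof of the Second Part of Theorem~\ref{thm:ar}} \label{app:ar}

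Let $\delta>0$ be small.
The constants in $O(\cdot)$ depend only on $M$.
Link $1$ is the splitting link with $(k_0,k_1)=(1,M)$ and $(a_0,a_1,a_2)=(1,\delta^4,\delta^5)$.
Put $\theta=\omega\delta^4/2$ and $\epsilon=\omega\delta^5$.
Link $2$ is the burst link with pairs $(\delta^2,\omega\delta)$ and $(1/2,2\theta)$.
Link $3$ is the burst link with the single pair $(1,\theta)$.
Both have error $\epsilon$.
By Lemmas~\ref{lem:burst}(b) and \ref{lem:split}(b), serving only batches of rank $M$ gives $\OPT\ge(1-\epsilon)^2M\theta$ at $\nu=1$.

Now run adaptive recoding at any rate $\nu$, and let $x$ be as in Lemma~\ref{lem:split}(a).
The rate of $\{R_1>0\}$ is $O(1)$, so the error terms of Lemma~\ref{lem:burst}(a) are $O(\epsilon)$ below.
Call a batch \emph{large} if $R_1\ge2$.
The rate $n$ of large batches satisfies $n\le\omega(M^2\delta^4x+\delta^5)=O(\theta)$.
We claim that large batches reach node $2$ with positive rank at rate $O(\delta)\theta$.
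If $x\le3\delta$, then $n$ itself is $O(\delta)\theta$.

Suppose $x>3\delta$.
The rate of $\{R_1=1\}$ is at least $\omega(x/2-\delta^5)-n\ge\omega\delta$.
By Lemma~\ref{lem:burst}(b) for the first pair, an optimal solution of \eqref{eq:P} achieves $\nu\E[R_2]\ge(1-\epsilon)\omega\delta^3$.
Let $\beta$ be the fraction of the resource of link $2$ which it spends on large batches.
Applying Lemma~\ref{lem:burst}(a) to the batches of rank $1$ and to the large batches gives
\[
\nu\E[R_2]\le(1-\beta)(\omega\delta^3+\theta)+M(\delta^2n+\theta)+O(\epsilon)\le(1-\beta+O(\delta))\,\omega\delta^3 .
\]
Hence $\beta=O(\delta)$.
The large batches therefore survive link $2$ at rate at most $\delta^2n+\beta\theta+O(\epsilon)=O(\delta)\theta$, as claimed.

Finally, the rate of $\{R_3>0\}$ is at most $\theta+O(\epsilon)$, and every batch which is not large has $R_3\le1$.
The throughput is thus at most $(1+O(\delta))\theta$.
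Taking $\delta$ small completes the proof.

\section{Proof of Lemma~\ref{lem:reg}} \label{app:reg}

Write $e(t)=E_M(t)/M$ and $\Delta_t=e(t+1)-e(t)$, which is non-increasing in $t$.
By stationarity, $M\Delta_t$ is the probability that the packet of slot $0$ is received and lies outside the span of the packets received in slots $1,\ldots,t$.
Thus
\begin{equation} \label{eq:DF}
F(t)/2\le M\Delta_t\le F(t).
\end{equation}
For integers $\tau\ge s\ge1$, the rank after $s$ slots is at most $M\mathbf{1}_{X\le\tau}+S_s\mathbf{1}_{X>\tau}$.
For $i\le s$, stationarity gives $\Pr(Z_i=1,X>\tau)\le F(\tau-i)\le F(\tau-s)$.
As $\Pr(X\le\tau)=G_M(\tau)$, we obtain
\begin{equation} \label{eq:star}
G_M(\tau)\ge e(s)-sF(\tau-s)/M .
\end{equation}

The function $\hat G_M$ is the infimum of the affine functions $\gamma+\lambda\tau$ with $\lambda>0$ which majorize $G_M$.
Fix one of them.
It suffices to show that $\gamma\ge e(t)-A\lambda t$ for an integer $t$ which maximizes the right side.
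If $t=0$, this holds because $\gamma\ge G_M(0)=0$.
Otherwise $t\ge1$, and maximality gives $\Delta_t\le A\lambda$.

Case I: $F(t)/M\le A\lambda/2$.
By \eqref{eq:star} with $s=t$ and $\tau=2t$, and since $A\ge4$,
\[
\gamma\ge e(t)-A\lambda t/2-2\lambda t\ge e(t)-A\lambda t .
\]

Case II: $F(t)/M>A\lambda/2$.
Take $s$ as in \eqref{eq:reg}.
By \eqref{eq:DF},
\[
2(C+1)\lambda=\frac{A\lambda}{4N}\le\Delta_s\le A\lambda,\qquad\frac{F(Cs)}{M}\le\frac{\Delta_s}{2}.
\]
Concavity gives $e(s)\ge e(t)+(s-t)\Delta_s$.
By \eqref{eq:star} with $\tau=(C+1)s$,
\[
\gamma\ge e(t)-t\Delta_s+s\big(\Delta_s/2-(C+1)\lambda\big)\ge e(t)-A\lambda t .
\]

\section{Proof of Lemma~\ref{lem:gereg}} \label{app:ge}

We may assume that $\Pr(Z_0=1)>0$.
Let $\kappa\ge M$ be the number of receptions needed to reach rank $M$, so that $X$ is the time of the $\kappa$-th reception.
The variable $\kappa$ is independent of the channel, and
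\[
\E[\kappa]=\sum_{i=1}^M(1-q^{-i})^{-1}\le M+2 .
\]
Put $k=\lceil M/2\rceil$.
Let $\mu\ge1$ be the least integer such that $\Pr(S_\mu\ge k)\ge1/2$ given either state in slot $1$.
Then there is a state $\mathsf{B}$ from which $\Pr(S_{\mu-1}\ge k)<1/2$.
Call the other state $\mathsf{G}$.
Fix $t\ge1$.

\emph{Step 1: the slow time scale.}
From any state, the expected time to obtain $k$ receptions is at most $2\mu$.
The conditional mean of $X$ is therefore at most $2\mu((M+2)/k+1)\le10\mu$.
By Markov's inequality and the Markov property, $F(s+40\mu)\le F(s)/4$ for all $s$.
Hence $F(81s)\le F(s)/4$ for every $s\ge\max\{1,\mu-1\}$.

If $t\ge\mu-1$, then \eqref{eq:reg} holds with $s=t$.
If $t<\mu-1$ and $F(\mu-1)\ge F(t)/100$, then it holds with $s=\mu-1$.
So we assume from now on that
\begin{equation} \label{eq:small}
F(\mu-1)<F(t)/100 .
\end{equation}

\emph{Step 2: visits to $\mathsf{B}$ are rare.}
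Let $U\ge1$ be the first slot in state $\mathsf{B}$, let $Y=S_{U-1}$, and put $j=M-k\ge1$.
If $Y\le j$ and fewer than $k$ packets are received in the $\mu-1$ slots starting from $U$, then $X>\mu-1$.
Thus
\[
\Pr(Z_0=1,Y\le j)\le2F(\mu-1).
\]
Every reception counted by $Y$ occurs in state $\mathsf{G}$.
By the strong Markov property, $\Pr(Y=y\mid Z_0=1,Y\ge y)$ is the same for all $y\ge1$ for which it is defined.
Hence $\Pr(Z_0=1,Y=y)$ is non-increasing in $y\ge1$.
Since $\kappa-1\ge j$ and $\E[\kappa-1]/j\le(M+1)/j\le4$,
\[
\Pr(Z_0=1,U\le X)=\Pr(Z_0=1,Y<\kappa)\le4\Pr(Z_0=1,Y\le j)\le8F(\mu-1).
\]
Define $\Gamma(s)=\Pr(Z_0=1,X>s,U>s)$.
By \eqref{eq:small},
\begin{equation} \label{eq:Gam}
\Gamma(s)\le F(s)\le\Gamma(s)+0.08F(t)\qquad\text{for all }s .
\end{equation}

\emph{Step 3: the fast time scale.}
Let $a>0$ be the probability of leaving $\mathsf{G}$.
Let $X'$ be the analogue of $X$ under independent loss with the reception probability of $\mathsf{G}$, and put $g(y)=(1-a)^y\Pr(X'>y)$.
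Let $\pi$ be the probability that $Z_0=1$ and slot $1$ is in state $\mathsf{G}$.
For $s\ge1$, we have $\Gamma(s)=\pi(1-a)^{s-1}\Pr(X'>s)$, and so
\[
\pi g(s)\le\Gamma(s)\le\pi,\qquad\Gamma(s+y)\le\Gamma(s)g(y).
\]
Let $y_0\ge1$ be the least integer with $g(y_0)\le1/2$, and take $s=\max\{t,y_0-1\}$.
Then $\Gamma(s)\ge\Gamma(t)/2$.
As $y_0\le2s$, we also have $\Gamma(81s)\le2^{-40}\Gamma(s)$.
By \eqref{eq:Gam}, $F(s)\ge0.46F(t)$ and
\[
F(81s)\le2^{-40}F(s)+0.08F(t)\le F(s)/4 .
\]
This proves \eqref{eq:reg}.

\end{document}
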